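\documentclass[11pt]{article}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\RR}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\newcommand{\bs}{\bm s}
\newcommand{\bX}{\bm X}
\newcommand{\bmu}{\bm\mu}
\newcommand{\bt}{\bm\theta}
\DeclareMathOperator{\Cov}{Cov}

\title{Exact Recovery under Mislabelling via DRFit:\\ A Short Proof and a Correction}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Random mislabelling shrinks the coefficients of a logistic regression. Zetterqvist, J\"ornsten and Jonasson counter this with a reweighting method, DRFit. Their main theorem says that for Gaussian classes the DRFit estimate points in the same direction as the clean estimate, with a length that increases to infinity with a tuning parameter. Its closing sentence adds that the estimates fill a half-line and that one of them equals the clean estimate. We give a short proof of everything before that sentence, based on one pointwise inequality and one identity. The closing sentence cannot be proved as stated: we show that it is false, at every noise level between $0$ and $1/2$, once the classes are sufficiently well separated. We prove that it always holds if maximisers are replaced by the set of all stationary points, and that it holds as stated when the classes overlap enough.
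\end{abstract}

\noindent\textbf{Keywords:} Mislabelling, Logistic regression, DRFit, Robust statistics, Gaussian mixtures.

\section{Introduction}

A classifier trained on partly incorrect labels can be protected by giving less weight to the observations that it fits badly. In the DRFit method of \citet{ZJJ}, the weights are optimised together with the model under an entropy penalty. The main theoretical support for the method is Theorem 5 of that paper, which concerns logistic regression with two Gaussian classes in the large sample limit. It describes how the estimate moves as the penalty is relaxed, and concludes that a suitable penalty removes the effect of mislabelling exactly.

Several other methods lead to closely related objectives. Eliminating the weights gives, within each class, a tilted risk in the sense of \citet{Li}. In the symmetric setting below, the optimisers are those of the generalised cross-entropy \citep{ZS}, also studied as the $\alpha$-loss \citep{Syp}. For ordinary logistic regression in the same noisy Gaussian model, \citet[Lemma 1]{BLR} show that the optimiser is a shrunken multiple of the clean one. That problem is convex, whereas the DRFit problem is not.

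The proof of \citet{ZJJ}, the only one we know of, rests on three one-dimensional propositions. The last of these uses a second derivative estimate, a truncation and the Implicit Function Theorem to follow the optimiser along a continuous curve. Here we avoid all three. After the objective is multiplied by a suitable constant, its slope is increasing in the tuning parameter observation by observation, and this orders the maximisers whether or not they are unique. A single identity then gives their existence, their divergence and the value of the clean estimate. We keep one step of the original proof, a sign change argument used to find the direction.

This argument does not give continuity of the estimate, and in fact continuity can fail. The estimate can jump over the clean value, so the last sentence of the original theorem is false without a further assumption. We give an explicit counterexample and two corrected versions. No result of \citet{ZJJ} is used in the proofs.

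\section{Methods}

The true labels $0$ and $1$ are equally likely. Covariates in $\RR^r$ with true label $1$ are distributed as $\bX_1^*\sim N(\bmu,\Sigma)$ and those with true label $0$ as $-\bX_1^*$, where $\bmu\ne0$ and $\Sigma$ is positive definite. Each label is flipped independently with probability $q=1-p\in[0,1/2)$. The covariate $\bX_1$ of an observation \emph{labelled} $1$ is thus distributed as $\bX_1^*$ times an independent sign, which is positive with probability $p$.

Let $b$ be the reciprocal of the strength of the entropy penalty. For $0<b<1$, the large sample DRFit estimate $\hat{\bs}(b)$ is defined as a maximiser over $\bs\in\RR^r$ of
\[
\mathcal E_b(\bs)=\E\big[(1+e^{-2\bs^T\bX_1})^{-b}\big].
\]
In case of a tie, any maximiser may be chosen. The value $b=0$ stands for ordinary logistic regression, which maximises $-\E[\log(1+e^{-2\bs^T\bX_1})]$. The clean estimate $\hat{\bs}^*$ is the one obtained for $b=q=0$. Throughout, we write
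\[
\bt=\Sigma^{-1}\bmu,\qquad m=\bmu^T\Sigma^{-1}\bmu,\qquad \kappa=p-q\in(0,1],\qquad a=1-b.
\]
The number $m$ measures the separation of the classes.

Theorem 5 of \citet{ZJJ} consists of the following two statements, the second of which is presented as a consequence of the first.
\begin{itemize}
\item[(A)] $\hat{\bs}^*=\bt$, and $\hat{\bs}(b)=\hat c(b)\bt$ for an increasing function $\hat c$ on $[0,1)$ with $\hat c(b)\to\infty$ as $b\uparrow1$.
\item[(B)] The estimates $\hat{\bs}(b)$, $0\le b<1$, fill the half-line $\{c\bt:c\ge\hat c(0)\}$, and $\hat{\bs}(b^*)=\hat{\bs}^*$ for some $b^*\in[0,1)$.
\end{itemize}
The original takes $\bmu=\one$ and normalises $\bt$ to unit length, which only rescales $\hat c$. It inherits the assumption $q<1/2$ from the proposition preceding it.

We use two standard facts. \emph{Stein's identity} \citep{Stein} says that
\[
\E[\bX_1^*\psi(\bs^T\bX_1^*)]=\E[\psi(\bs^T\bX_1^*)]\,\bmu+\E[\psi'(\bs^T\bX_1^*)]\,\Sigma\bs
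\]
whenever $\psi$ has a bounded continuous derivative. \emph{Chebyshev's association inequality}, needed only for (B), says that two nondecreasing functions of a real random variable have nonnegative covariance, if it exists. In particular, multiplying a density by a nonincreasing factor and renormalising cannot increase the mean of a nondecreasing function.

\section{Choice of normalisation}

We raise \emph{twice} the fitted probability, $2/(1+e^{-2t})=1+\tanh t$, to the power $b$. For $0\le b\le1$, let
\[
F_b(\bs)=\E[\ell_b(\bs^T\bX_1)],\qquad
\ell_b(t)=\frac{(1+\tanh t)^b-1}{b},\qquad \ell_0(t)=\log(1+\tanh t).
\]
Then $F_b=(2^b\mathcal E_b-1)/b$ for $b>0$, and $F_0$ is the logistic objective plus $\log2$. Maximisers and stationary points are therefore unchanged. In all cases,
\begin{equation}\label{eq:ell}
\ell_b'(t)=(1+\tanh t)^b(1-\tanh t)=\frac{e^{-at}}{\cosh^{1+b}t},
\end{equation}
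so $0<\ell_b'\le2$ and $|\ell_b''|\le4$. We may thus differentiate under the expectation, and the slope in the direction $\bt$,
\[
G(b,c)=\frac{d}{dc}F_b(c\bt)=\E[U\ell_b'(cU)],\qquad U=\bt^T\bX_1,
\]
is continuous on $[0,1]\times\RR$.

\begin{proposition}\label{prop:mono}
For each $c>0$, $G(b,c)$ is strictly increasing in $b\in[0,1]$.
\end{proposition}

\begin{proof}
The base $1+\tanh cU$ is greater than $1$ when $U>0$ and less than $1$ when $U<0$. In both cases $U(1+\tanh cU)^b(1-\tanh cU)$ is strictly increasing in $b$.
\end{proof}

\section{Theoretical results}

We first prove (A) in full generality and then turn to (B).

\subsection*{Direction and growth of the estimate}

Let $T=\bs^T\bX_1^*$. By \eqref{eq:ell}, $\nabla F_b(\bs)=\E[\bX_1^*\psi(T)]$, where
\[
\psi(t)=p\ell_b'(t)-q\ell_b'(-t)=w(t)(\kappa-\tanh at),\qquad
w(t)=\frac{\cosh at}{\cosh^{1+b}t}.
\]
For $\bs\ne0$, the Gaussian density of $T$ is an even function times $e^{\lambda t}$, with $\lambda=\bs^T\bmu/\bs^T\Sigma\bs$. This gives the familiar symmetry $\E[h(T)]=\E[h(T)\tanh\lambda T]$ for odd integrable $h$. Taking $h(t)=tw(t)$ yields
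\begin{equation}\label{eq:key}
\bs^T\nabla F_b(\bs)=\E[T\psi(T)]=\E\big[Tw(T)(\kappa\tanh\lambda T-\tanh aT)\big].
\end{equation}
For $\bs=c\bt$ we have $\lambda=1/c$, and the left side is $cG(b,c)$.

\begin{proposition}\label{prop:dir}
For $0\le b<1$, $F_b$ attains its maximum, and every stationary point of $F_b$ has the form $c\bt$ with $0<c\le1/a$.
\end{proposition}

\begin{proof}
The right side of \eqref{eq:key} is negative when $\lambda<a$, that is, outside the compact ellipsoid $K=\{\bs:a\,\bs^T\Sigma\bs\le\bs^T\bmu\}$, which contains $0$. Moving from a point outside $K$ straight towards $0$ therefore increases $F_b$ until $K$ is reached. Hence the maximum over $K$ is a global maximum.

Let $\bs$ be stationary. Then $\bs\ne0$, as $\nabla F_b(0)=\kappa\bmu$, and \eqref{eq:key} gives $\E[T\psi(T)]=0$ and $\lambda\ge a$. If $q=0$, then $\psi>0$. If $q>0$, then $\psi(t)$ has the sign of $t_0-t$, where $\tanh at_0=\kappa$, so
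\[
t_0\,\E[\psi(T)]=\E[(t_0-T)\psi(T)]>0.
\]
In both cases $\E[\psi(T)]\ne0$. Stein's identity reads $0=\E[\psi(T)]\bmu+\E[\psi'(T)]\Sigma\bs$, so $\bs=c\bt$ for some $c\neq0$. Finally, $1/c=\lambda\ge a$.
\end{proof}

\begin{theorem}\label{thm:A}
Statement \textup{(A)} holds, and $\hat c$ is strictly increasing however ties are broken.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:dir}, $\hat{\bs}(b)=\hat c(b)\bt$ with $\hat c(b)>0$ and $G(b,\hat c(b))=0$. When $b=q=0$ we have $\kappa=a=1$, and \eqref{eq:key} vanishes only for $\lambda=1$. Hence $\hat{\bs}^*=\bt$.

Let $b<b'$, $c=\hat c(b)$ and $c'=\hat c(b')$. By Proposition \ref{prop:mono}, $G(b',c)>0$, so $c'\ne c$. If $c'<c$, then the optimality of $c'$ and of $c$ gives the contradiction
\[
0\ge\int_{c'}^cG(b',x)\,dx>\int_{c'}^cG(b,x)\,dx\ge0.
\]
Thus $\hat c$ is strictly increasing. If it had a finite limit $c>0$ as $b\uparrow1$, then $G(1,c)=0$ by continuity. But \eqref{eq:key} is positive when $a=0$ and $\lambda>0$.
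\end{proof}

\noindent\textbf{Remark on the proof.} The step involving $t_0$ is taken from \citet{ZJJ}, who also consider the sign of the $b$-derivative of the slope at its zeros. Our normalisation makes that sign the same everywhere. The comparison of the two integrals is then the usual increasing differences argument \citep{Top}. The use of Gaussian identities to find the direction of a misspecified regression is classical; see \citet{Bri}.

\subsection*{Exact recovery}

Statement (B) needs $\hat c$ to have no jumps, which (A) does not guarantee. The following version of it needs no extra assumption.

\begin{theorem}\label{thm:stat}
The stationary points of the functions $F_b$, $0\le b<1$, together form exactly the half-line $\{c\bt:c\ge\hat c(0)\}$. Each of its points, and in particular $\hat{\bs}^*$, is stationary for exactly one $b\in[0,1)$. Consequently, \textup{(B)} holds if and only if each of these functions has only one stationary point.
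\end{theorem}

\begin{proof}
By Proposition \ref{prop:dir}, only points $c\bt$ with $c>0$ need to be considered, and $\hat c(0)\le1$. By Stein's identity $\nabla F_b(c\bt)$ is a multiple of $\bmu$, so it vanishes if and only if $G(b,c)=0$. Since $G(b,c)$ is continuous and strictly increasing in $b$, and $G(1,c)>0$, there is one such $b\in[0,1)$ if $G(0,c)\le0$ and none otherwise. As $G(0,c)=\E[U(1-\tanh cU)]$ is strictly decreasing in $c$, this condition means that $c\ge\hat c(0)$.

It follows that a choice of one stationary point for each $b$ fills the half-line if and only if no stationary point is left out. This is the last claim.
\end{proof}

To count stationary points we rewrite \eqref{eq:key} as an average. Fix $b<1$ and $\bs=c\bt$ with $c>0$, and write $x=t/c$. Since $T\sim N(cm,c^2m)$, the density of $|T|$ is proportional to $e^{-x^2/(2m)}\cosh x$. The last integrand in \eqref{eq:key} is even, so $G(b,c)$ has the sign of $\kappa-H(c)$, where
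\begin{equation}\label{eq:H}
H(c)=\E_\nu[D],\qquad D=\frac{\tanh at}{\tanh x},\qquad
\nu(dt)\propto t\,w(t)\,e^{-x^2/(2m)}\sinh x\,dt,
\end{equation}
and $\nu$ is a probability measure on $t>0$.

\begin{theorem}\label{thm:B}
If $m\le3$, then \textup{(B)} holds, and hence so does the whole original theorem.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:dir} and Theorem \ref{thm:stat}, it suffices to show that $H'>0$ on $(0,1/a]$. Let $S(x)=x(\log\tanh x)'=2x/\sinh2x$, a positive decreasing function. Differentiating \eqref{eq:H} with $t$ fixed, as the Gaussian tails allow, gives
\begin{equation}\label{eq:Hprime}
cH'(c)=\E_\nu[D\,S(x)]+\Cov_\nu\big(D,\;x^2/m-x\coth x\big).
\end{equation}
The first term is positive. For $c\le1/a$, $D$ is nondecreasing in $t$, since $t\,\partial_t\log D=S(at)-S(t/c)\ge0$. So is $x^2/m-x\coth x$, because the classical expansion $x\coth x=1+\sum_{n\ge1}2x^2/(x^2+\pi^2n^2)$ gives
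\[
(x\coth x)'\le\sum_{n\ge1}\frac{4x}{\pi^2n^2}=\frac{2x}3\le\frac{2x}m.
\]
By Chebyshev's inequality the covariance is nonnegative.
\end{proof}

The Bayes error for the true labels is $\Phi(-\sqrt m)$, where $\Phi$ is the standard normal distribution function. Theorem \ref{thm:B} thus covers every $q<1/2$ when this error is at least $4.2\%$.

\subsection*{A counterexample for well separated classes}

\begin{theorem}\label{thm:counter}
If $0<q<1/2$ and
\[
m\ge\frac{28}{\kappa}\log\Big(1+\frac1q\Big),
\]
then $\hat{\bs}^*$ does not maximise $F_b$ for any $b\in[0,1)$. Both assertions in \textup{(B)} are then false.
\end{theorem}

\begin{proof}
Fix $a=\kappa/7$ and $b=1-a$. We show that
\begin{equation}\label{eq:two}
G(b,1)>0\qquad\text{and}\qquad F_b(\bt)-F_b(\bt/4)=\int_{1/4}^1G(b,c)\,dc<0.
\end{equation}
By Proposition \ref{prop:mono}, the first inequality persists for all larger $b$ and the second for all smaller $b$. Either of them prevents $\bt=\hat{\bs}^*$ from being a maximiser. Since $\bt$ lies on the half-line, this proves the theorem.

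For the first inequality, take $c=1$ in \eqref{eq:H}. Then $D<at\coth t\le a(1+t)$. Compare $\nu$ with the gamma density proportional to $t^3e^{-2t/3}$, whose mean is $6$. The density of $\nu$ divided by this density is a constant times
\[
e^{-t^2/(2m)}\cdot\frac{\tanh t}{t}\cdot\Big(\frac{1+\tanh t}{t}\Big)^b\cdot t^{-a}\cdot(1+e^{-2at})\cdot e^{-(1/3-2a)t}.
\]
Every factor is decreasing, as $0<a<1/6$. By Chebyshev's inequality $\E_\nu[t]\le6$. Hence $H(1)<7a=\kappa$, that is, $G(b,1)>0$.

For the second inequality, let $W=\bt^T\bX_1^*\sim N(m,m)$ and $V=e^{-2cW}$. Then
\[
\mathcal E_b(c\bt)=\E[Q],\qquad Q=p\Big(\frac1{1+V}\Big)^b+q\Big(\frac V{1+V}\Big)^b\le1,
\]
and
\[
qV^b-V\le Q-p\le q\sqrt V.
\]
Here the lower bound follows from $p+qV^b=Q(1+V)^b\le Q+V$, and the upper bound from $b\ge1/2$. Use the upper bound at $c=1$ and the lower bound at $c=1/4$. Since $\E[e^{-kW}]=e^{-mk+mk^2/2}$, we get
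\begin{align*}
\mathcal E_b(\bt)-p&\le qe^{-m/2},\\
\mathcal E_b(\bt/4)-p&\ge e^{-3m/8}\big(qe^{am/4+a^2m/8}-1\big)\ge qe^{-3m/8},
\end{align*}
where the last step uses $am/4=\kappa m/28\ge\log(1+1/q)$. Thus $\mathcal E_b(\bt/4)>\mathcal E_b(\bt)$, which completes \eqref{eq:two}.
\end{proof}

With $20\%$ mislabels the condition is $m\ge(140/3)\log6\approx83.6$. It is met, with $\bmu=\one$ as in the original theorem, by
\begin{itemize}
\item a single covariate with mean $1$ and standard deviation $0.1$;
\item $\Sigma=I$ in any dimension $r\ge84$.
\end{itemize}
In these cases $\hat c$ jumps over $1$. By Theorem \ref{thm:stat} and its proof, no other choice of one stationary point for each $b$ fills the half-line either.

\medskip
\noindent\textbf{Remark.} \citet{ZJJ} report a numerical example of a jump for asymmetric discrete covariates, and their Proposition 4 is meant to exclude jumps under symmetry. The first example above contradicts that proposition. Its proof infers the sign of an integral $\int xR(x)f_1(x)\,dx$ from the signs of $R(x)$ and $R(x)+R(-x)$ for $x>0$. Since the factor $x$ is odd, pairing $x$ with $-x$ produces the difference $R(x)f_1(x)-R(-x)f_1(-x)$, which these signs do not control.

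\medskip
\noindent\textbf{Remark.} The order $\log(1/q)$ in Theorem \ref{thm:counter} is sharp as $q\to0$, because (B) also holds whenever $m+1\le(\kappa/3)\log(1/q)$. To see this, put $y=(m+1)/\kappa$ and let $c\le1/a$ solve $H(c)=\kappa$. As $w$ is nonincreasing on $t>0$, the mean $\E_\nu[x\coth x]$ is at most its value for $w\equiv1$, which is $\E[W^2]/\E[W]=\kappa y$. Since $D\le1$ and $\Cov_\nu(D,x^2)\ge0$, the covariance in \eqref{eq:Hprime} is at least
\[
-\E_\nu[(D-\kappa)\,x\coth x]\ge-2q\kappa y.
\]
Moreover $S(x)\ge e^{-2x}$ and $\E_\nu[Dx]\le\kappa y$, so Jensen's inequality for the probability measure $D\,d\nu/\kappa$ gives $\E_\nu[DS(x)]\ge\kappa e^{-2y}$. Thus $cH'(c)\ge\kappa(e^{-2y}-2qy)>0$, as $q\le e^{-3y}$ and $2y<e^y$. Every solution of $H=\kappa$ in $(0,1/a]$ is therefore an upward crossing, so there is only one, and Theorem \ref{thm:stat} applies.

\section{Discussion}

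We have shown that the direction, monotonicity and divergence of the DRFit estimate, together with the value of the clean estimate, can be obtained without any analysis of uniqueness or continuity. The monotonicity comes from Proposition \ref{prop:mono}, whose proof does not depend on the covariates being Gaussian.

Exact recovery is a separate matter. There is always exactly one tuning for which the clean parameter solves the DRFit estimating equations. It is the maximiser when the classes overlap enough, but not when they are far apart. For $q$ bounded away from $1/2$, our sufficient condition and our counterexample are within a constant factor of each other in $m$. We have not optimised the constants, and we leave open the exact set of pairs $(m,q)$ for which (B) holds.

\end{document}
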